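\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\VI}{\mathcal{V}_{\mathbf{I}}}
\newcommand{\Vmi}{\mathcal{V}_{\mathrm{mi}}}
\newcommand{\Vri}{\mathcal{V}_{\mathrm{ri}}}
\newcommand{\ord}{\operatorname{ord}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\title[The number of solutions in PICA]{The Number of Solutions in Partitioned Independent Component Analysis with Mean Independent Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

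\begin{document}

\begin{abstract}
We study Partitioned Independent Component Analysis (PICA) when the $d$ sources form independent blocks and are mutually mean independent inside each block. For generic sources, one cumulant tensor determines the mixing matrix up to signed permutations. We ask how much of this survives without genericity. We prove that a tensor of order $r\geq 3$ leaves finitely many solutions if and only if it is not invariant under the rotations of any coordinate plane. Up to such rotations and signed permutations, there are at most $(27rd)^{d/2}$ solutions, and at most $(27rk)^{d/2}$ if the blocks of the tensor are indecomposable and of size $k$. For even $r$ we construct tensors with such blocks that have at least $(k/e)^{d/2}$ solutions and, if $k$ is even, others with at least $(r/2)^{d/2}$ solutions. For $r=4$ we find the exact maximum. The lower bounds are realized by bounded sources, for which they persist when the whole distribution is known.
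\end{abstract}

\maketitle

\section{Introduction}

Independent Component Analysis (ICA) seeks to recover an invertible matrix $A$ from observations of
$$\yy=A\sss,$$
where $\sss\in\RR^d$ is a hidden random vector with mean zero and identity covariance. The covariance of $\yy$ determines $A$ up to an orthogonal matrix. By Comon's theorem \cite{comon}, if the sources $s_i$ are independent and at most one is Gaussian, only signed permutations remain.

When the sources are independent only in blocks \cite{cardoso}, each block can be rotated freely. Garrote-L\'opez and Stephenson \cite{GS} introduced Partitioned Independent Component Analysis (PICA), in which this freedom can be removed by a weaker form of independence inside the blocks. Their main example is mutual mean independence, which makes the fourth cumulant tensor reflectionally invariant. Building on Mesters and Zwiernik \cite[Theorem 5.10]{MZ}, they obtain identifiability up to signed permutations when the blocks of $A$ are zero or of full rank and certain marginals of the tensor are pairwise distinct \cite[Corollary 4.2]{GS}. The last condition fails as soon as the tensor is symmetric in two sources of one block.

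Ribot, Seigal and Zwiernik \cite{RSZ1,RSZ2} have since proved generic identifiability under pairwise mean independence. They also study explicit conditions for uniqueness, and they observe that the uniform distribution on a square has a second solution, a rotation by $\pi/4$. At the other extreme, every rotation of a spherical distribution is a solution, and this property characterizes spherical distributions \cite{eaton}. These results do not describe how large the set of solutions can be in between.

In this article we describe the worst case for mutual mean independence, with no genericity assumption and no rank condition on $A$. Our main result is Theorem \ref{thm:pica}. It shows that infinitely many solutions arise only from rotational symmetry in a coordinate plane. It also bounds the largest number $M$ of solutions, up to these symmetries and signed permutations. For tensors of even order $r\geq4$ with $m$ indecomposable blocks of size $k$, so that $d=mk$, it gives
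$$\max\Big\{(k/e)^{d/2},\ (r/2)^{m\lfloor k/2\rfloor}\Big\}\ \leq\ M\ \leq\ (27rk)^{d/2}.$$
Hence $M^{1/d}$ has order $\sqrt{k}$ for each fixed even $r$, and order $\sqrt r$ for each fixed even $k$. For $r=4$ we show that $M=\tau(k)^m$, where $\tau(k)$ is the number of involutions of $k$ letters. We do not determine the order of $M^{1/d}$ when $k$ and $r$ grow together, and we do not claim sharpness for odd $r$.

The upper bound has two ingredients. The first counts invariant hyperplanes of a polynomial gradient field. The classical tool for this is the extactic determinant \cite{pereira,LM}, but that determinant can vanish identically, and finiteness is part of what we have to prove. We use the symmetry of the Hessian instead. The second ingredient counts orthogonal bases among $N$ lines. For fixed $d$, a bound of order $N^{d/2}$ follows from the Brascamp--Lieb inequality on $SO(d)$ \cite{BCLM}; see Slavov \cite{slavov} for this approach to such counts. We also need the dependence on $d$, which we obtain from an entropy argument.

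Section \ref{sec:cum} translates the problem into one about polynomials and presents the two basic examples. Section \ref{sec:count} proves the upper bound for one block. In Section \ref{sec:pica} we treat general partitions and reflectionally invariant tensors. Section \ref{sec:dist} passes from tensors to distributions and shows which hypotheses are needed for finiteness.

\section{Cumulant Tensors and Mean Independence}\label{sec:cum}

In this section we recall the model and describe its solutions geometrically. Throughout, $r\geq3$ and all polynomials are real.

\subsection{The model and its zero patterns}
Let $\mathbf I=I_1\sqcup\dots\sqcup I_m$ be a partition of $[d]$ with $|I_j|=k_j$. We call $\sss$ a \emph{PICA source} if it has mean zero and identity covariance, its subvectors indexed by $I_1,\dots,I_m$ are independent, and
$$\EE\big(s_i\mid (s_l)_{l\in I_j\setminus\{i\}}\big)=0\qquad\text{for all $j$ and all }i\in I_j.$$
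It follows that $\EE(s_i\mid (s_l)_{l\neq i})=0$ for every $i$.

To a symmetric tensor $T\in S^r(\RR^d)$ we attach the form $f_T(x)=\sum T_{i_1\dots i_r}x_{i_1}\cdots x_{i_r}$. Matrices act by $f_{Q\bullet T}(x)=f_T(Q^Tx)$, and cumulant tensors satisfy $\kappa_r(Q\sss)=Q\bullet\kappa_r(\sss)$. We use three linear spaces of tensors:
\begin{itemize}
\item $\VI$, where $T_{i_1\dots i_r}=0$ unless all indices lie in one block;
\item $\Vmi$, where $T_{i_1\dots i_r}=0$ if some index occurs exactly once;
\item $\Vri$, where $T_{i_1\dots i_r}=0$ if some index occurs an odd number of times.
\end{itemize}
The tensors in $\Vri$ are called \emph{reflectionally invariant}. We have $\Vri\subseteq\Vmi$, with equality for $r=4$. By the moment--cumulant formula, a PICA source with finite $r$-th moments has $\kappa_r(\sss)\in\VI\cap\Vmi$; see \cite[Section 3.4]{GS}.

If $T=\kappa_r(\sss)$ is known to lie in a space $\cV$, the unmixing matrices compatible with this information are $QA^{-1}$ with $Q$ in
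$$\cG_T(\cV)=\{Q\in O(d)\mid Q\bullet T\in\cV\}.$$
A \emph{frame} of a Euclidean space is a set of pairwise orthogonal lines that span it. A \emph{solution} is the frame given by the rows of some $Q\in\cG_T(\cV)$. Two matrices give the same solution exactly when they differ by a signed permutation of rows.

\subsection{Axes and spherical subspaces}
We write $\partial_af=a\cdot\nabla f$, also when $a$ is a vector field.

\begin{defn}
Let $f$ be a polynomial on $\RR^d$. A line $\RR a$ is an \emph{axis} of $f$ if $a\cdot x$ divides $\partial_af$. A subspace $W$ of dimension at least two is \emph{spherical} if $f$ is invariant under $O(W)$, acting trivially on $W^\perp$. We denote by $H_f$ the group generated by these groups $O(W)$.
\end{defn}

The condition $T\in\Vmi$ says that $x_i$ divides $\partial_if_T$ for all $i$. Therefore \emph{the solutions for $\Vmi$ are the frames of axes of $f_T$}. Likewise, the solutions for $\Vri$ are the frames of lines $\RR a$ such that the reflection in $a^\perp$ fixes $f_T$.

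Any line whose reflection fixes $f$ is an axis, and so is every line in a spherical subspace. The group $H_{f_T}$ fixes $T$ and so permutes the solutions. We write $N_T(\cV)$ for the number of its orbits. If there is no spherical subspace, this is just the number of solutions.

Since $SO(W)$ and $O(W)$ have the same orbits, $W$ is spherical as soon as the infinitesimal rotations of $W$ annihilate $f$. In particular, no coordinate plane is spherical if and only if
\begin{equation}\label{eq:cond}
x_i\,\partial_jf\neq x_j\,\partial_if\qquad\text{for all } i\neq j .
\end{equation}

\begin{lem}\label{lem:sph}
Distinct maximal spherical subspaces are orthogonal.
\end{lem}
\begin{proof}
Suppose that $W$ and $W'$ are distinct, maximal and not orthogonal. There is a unit vector $a=b+c\in W'$ with $0\neq b\in W$ and $0\neq c\in W^\perp$. The Lie algebra $\mathfrak g\subseteq\bigwedge^2\RR^d$ of the stabilizer of $f$ contains $\bigwedge^2W$ and is preserved by the reflection $\sigma$ in $a^\perp$. Choose $0\neq y\in W$ orthogonal to $b$. Then
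$$b\wedge y-\sigma(b)\wedge\sigma(y)=2|b|^2\,a\wedge y\in\mathfrak g,$$
so $c\wedge y\in\mathfrak g$. Applying $O(W)$ gives $c\wedge W\subseteq\mathfrak g$. Thus $W+\RR c$ is spherical, which contradicts maximality.
\end{proof}

\subsection{Tensors with many solutions}
Let $\tau(k)$ be the number of involutions of $[k]$, that is, of partial matchings, with $\tau(0)=1$. The recursion $\tau(k)=\tau(k-1)+(k-1)\tau(k-2)$ gives $\sqrt k\leq\tau(k)/\tau(k-1)\leq1+\sqrt k$ by induction \cite{CHM}. Hence
\begin{equation}\label{eq:tau}
\tau(k)/\tau(n)\geq\sqrt{k!/n!}\geq(k/e)^{(k-n)/2}\qquad\text{for }0\leq n\leq k.
\end{equation}
In the next two examples $r$ is even, and the forms are reflectionally invariant.

\begin{exmp}\label{ex:B}
The form $x_1^r+\dots+x_k^r$ satisfies \eqref{eq:cond} and is fixed by the reflections along $e_i$ and $e_i\pm e_j$. A frame of these lines consists of pairs $e_i+e_j,\ e_i-e_j$ along a partial matching, together with the unmatched $e_i$. This gives $\tau(k)\geq(k/e)^{k/2}$ solutions.
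\end{exmp}

\begin{exmp}\label{ex:I}
Consider $f=\sum_{j\leq k/2}\operatorname{Re}\,(x_{2j-1}+\sqrt{-1}\,x_{2j})^r$, with the extra summand $x_k^r$ if $k$ is odd. Each binary summand has $r$ mirror lines, which form $r/2$ orthogonal pairs. This gives $(r/2)^{\lfloor k/2\rfloor}$ solutions. Condition \eqref{eq:cond} holds inside a summand because the summand is not radial. It holds across summands because $\partial_if/x_i$ and $\partial_jf/x_j$ are then non-constant and involve disjoint sets of variables.
\end{exmp}

\section{Counting the Solutions}\label{sec:count}

The goal of this section is the following theorem. It allows inhomogeneous polynomials, so it also applies when all cumulants up to order $r$ are used together.

\begin{thm}\label{thm:count}
Let $f$ be a polynomial of degree at most $r$ on $\RR^d$ for which the coordinate lines are axes. Let $W_1,\dots,W_p$ be its maximal spherical subspaces, and let $W_0$ be the orthogonal complement of their sum.
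\begin{enumerate}
\item The spaces $W_0,\dots,W_p$ are coordinate subspaces, every axis lies in one of them, and $W_0$ contains at most $6rd\dim W_0$ axes.
\item The frames of axes form at most $(27rd)^{d/2}$ orbits under $H_f$.
\item There are finitely many frames of axes if and only if \eqref{eq:cond} holds.
\end{enumerate}
\end{thm}

The proof rests on Propositions \ref{prop:axes} and \ref{prop:frames}, and we give it at the end of the section.

\subsection{The number of axes}

\begin{prop}\label{prop:axes}
Let $f$ be a polynomial of degree at most $r$ on $\RR^d$, and let $L$ be an axis that lies in no spherical subspace. Then at most $6rd$ axes are not orthogonal to $L$.
\end{prop}

We may assume $n=d-1\geq1$. Choose orthonormal coordinates $(t,z)\in\RR\times\RR^n$ in which $L$ is the $t$-line, and write $f=\sum_jt^jf_j(z)$. Since $L$ is an axis, $f_1=0$. Define the polynomial vector
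$$U=\nabla_zf-\frac{\partial_tf}{t}\,z=\sum_{j\geq0}t^ju_j(z),\qquad u_j=\nabla f_j-(j+2)f_{j+2}\,z .$$
Fix one non-zero vector $w$ on each line of $\RR^n$ and put $\xi=\xi_w=w\cdot z$.

The polynomial $t\,(w\cdot U)=t\,\partial_wf-\xi\,\partial_tf$ is the derivative of $f$ along the rotations of the plane $L+\RR w$. This plane is not spherical, so $w\cdot U\neq0$. Moreover,
$$\partial_wf+c\,\partial_tf=w\cdot U+(\xi+ct)\,\partial_tf/t,$$
so the line through $(c,w)$ is an axis if and only if $\xi+ct$ divides $w\cdot U$. Let $\mu(w)$ be the number of $c\neq0$ with this property. The number of axes not orthogonal to $L$ is $1+\sum_w\mu(w)$. All sums below run over the chosen vectors with $\mu(w)\geq1$.

We will use the following observation twice. Suppose that $F=F_0(z)+tF_1(z)+\cdots$ is divisible by $\mu\geq1$ distinct forms $\xi+ct$ with $c\neq0$, and that $\xi\mid F_1$. Then
\begin{equation}\label{eq:div}
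\xi^{\max(2,\mu)}\mid F_0 .
\end{equation}
Indeed, setting $t=0$ gives $\xi^\mu\mid F_0$, and setting $t=-\xi/c$ gives $\xi^2\mid F_0$.

Write $u=u_0$, and let $Z$ be the subspace of all $w\in\RR^n$ for which $w\cdot u$ is the zero polynomial.

\begin{lem}\label{lem:inZ}
We have $\sum_{w\in Z}\mu(w)\leq2r$.
\end{lem}
\begin{proof}
If $\dim Z\leq1$, this follows from $\deg(w\cdot U)<r$. Let $\dim Z\geq2$, and let $P$ be the orthogonal projection onto $Z$. Call a polynomial \emph{$Z$-radial} if it is a polynomial in $|Pz|^2$ and $z-Pz$. Let $q\geq1$ be the least index with $Pu_q\neq0$.

For $j<q$ we have $P\nabla f_j=(j+2)f_{j+2}Pz$. Hence $f_j$ is invariant under $SO(Z)$, so it is $Z$-radial, and the same equation shows that $f_{j+2}$ is $Z$-radial. Since $f_1=0$, both $f_q$ and $f_{q+1}$ are $Z$-radial. Therefore $Pu_q=\varphi\,Pz$ and $Pu_{q+1}=\psi\,Pz$ for polynomials $\varphi\neq0$ and $\psi$.

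For $w\in Z$, apply \eqref{eq:div} to $t^{-q}\,w\cdot U=\varphi\xi+t\psi\xi+\cdots$. This gives
$$\ord_\xi\varphi\geq\max(1,\mu(w)-1)\geq\mu(w)/2 .$$
The forms $\xi_w$ are pairwise coprime and $\deg\varphi\leq r$, so the claim follows.
\end{proof}

For $w\notin Z$, put $o(w)=\ord_\xi(w\cdot u)$. Since $w\cdot u_1=-3f_3\xi$, observation \eqref{eq:div} gives $o(w)\geq\max(2,\mu(w))$ whenever $\mu(w)\geq1$. For these $w$ we thus have
\begin{equation}\label{eq:mu}
\mu(w)\leq2\,(o(w)-1).
\end{equation}

\begin{lem}\label{lem:outZ}
We have $\sum_{w\notin Z}(o(w)-1)\leq3rn-r$.
\end{lem}

The first case of the proof adapts the computation by which one shows that the curvature surfaces of a hypersurface are umbilical. The second uses the inflection polynomial of a foliation, as in \cite{pereira}.

\begin{proof}
Put $g=2f_2$ and $B=\nabla^2f_0-g\operatorname{Id}$. The matrix $B$ is symmetric, and the Jacobian of $u$ is $J=B-z\,\nabla g^T$. Both have entries of degree at most $r-2$. Writing $o=o(w)$, we have
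\begin{equation}\label{eq:Jw}
J^Tw=Bw-\xi\nabla g=\nabla(w\cdot u)\equiv0\pmod{\xi^{o-1}}.
\end{equation}
We distinguish two cases by the rank of $J$ over the field $\RR(z)$.

\smallskip
\emph{Case 1: $\operatorname{rank}J\leq n-2$.} There is a non-zero polynomial vector $v$, with coprime entries, such that $Jv=0$ and $\partial_vg=0$. Then $Bv=0$. Differentiating this equation by $z_i$ and multiplying by $v^T$ gives $v^T(\partial_iB)v=0$, that is,
$$\sum_{j,l}v_jv_l\,\partial_i\partial_j\partial_lf_0=|v|^2\,\partial_ig .$$
Since $\partial_vg=0$, this says $(\partial_vB)v=|v|^2\nabla g$. Applying $\partial_v$ to $Bv=0$, we obtain
$$\nabla g=B\eta,\qquad\text{where }\eta=-\partial_vv/|v|^2 .$$

Fix $w\notin Z$ with $\mu(w)\geq1$. Let $R$ be the localization of $\RR[z]$ at $(\xi)$, which is a discrete valuation ring. The entries of $v$ are real and coprime, so $\xi\nmid|v|^2$ and $\eta\in R^n$. By \eqref{eq:Jw}, the vector $w'=w-\xi\eta$ satisfies $Bw'=\nabla(w\cdot u)$.

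Let $\rho=\operatorname{rank}B$ and $E=\ker B\cap R^n$, a direct summand of $R^n$ of rank $n-\rho$. Write $w\cdot u=\xi^oh$ with $\xi\nmid h$. For $y\in E$, the symmetry of $B$ gives
$$0=y\cdot Bw'=o\,\xi^{o-1}h\,(y\cdot w)+\xi^o\,\partial_yh,$$
so $y\cdot w\equiv0\pmod\xi$. On the other hand, $w'\cdot w\equiv|w|^2\not\equiv0\pmod\xi$. A basis of $E$ together with $w'$ is therefore independent modulo $\xi$, and it extends to the columns of a matrix $C\in GL_n(R)$.

The matrix $BC$ has $n-\rho$ zero columns, and one further column is divisible by $\xi^{o-1}$. Hence $\xi^{o-1}$ divides every $\rho\times\rho$ minor of $BC$, and by Cauchy--Binet every such minor of $B$. Using one non-zero minor for all $w$, we get $\sum(o(w)-1)\leq rn\leq 3rn-r$.

\smallskip
\emph{Case 2: $\operatorname{rank}J\geq n-1$.} Choose $n-1$ independent rows of $J^T$. Write the vector of their signed maximal minors as $\gamma v$, where $\gamma$ is a polynomial and $v$ has coprime entries. (For $n=1$ take $\gamma=v=1$.) Then $\deg\gamma+\deg v\leq r(n-1)$.

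By Cramer's rule, each $\gamma(v_iw_j-v_jw_i)$ lies in the ideal generated by the entries of $J^Tw$, so it is divisible by $\xi^{o-1}$. Put $\nu=\nu(w)=\max(0,\,o-1-\ord_\xi\gamma)$. Then
\begin{equation}\label{eq:v}
v=hw+\xi^\nu v'
\end{equation}
for a polynomial $h$ and a polynomial vector $v'$.

Let $S$ be a constant skew-symmetric matrix and $y=Sv$. If $\nu\geq1$, then $\xi^\nu\mid y\cdot w$ by \eqref{eq:v}, and so $\xi^\nu$ divides
$$y\cdot\partial_yv=(\partial_yh)(y\cdot w)+\nu\xi^{\nu-1}(y\cdot w)(y\cdot v')+\xi^\nu\,y\cdot\partial_yv'.$$
The left side does not depend on $w$ and has degree at most $3\deg v$. If it is non-zero for some $S$, then $\sum(o(w)-1)\leq\deg\gamma+3\deg v\leq3r(n-1)$, and we are done.

Suppose that it vanishes for every $S$. When $v(z)\neq0$, the vectors $Sv(z)$ fill $v(z)^\perp$. So the quadratic form $\sum_{i,j}Y_iY_j\,\partial_iv_j$, in new variables $Y$, is divisible by $v\cdot Y$ over $\RR(z)$. By Gauss's lemma it is divisible in $\RR[z,Y]$. Its degree in $z$ is smaller than $\deg v$, so it is zero. Thus $\partial_iv_j=-\partial_jv_i$ for all $i,j$, which forces $\deg v\leq1$.

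Now the vectors with $\nu(w)=0$ contribute at most $\deg\gamma$ to the sum. Suppose that $\nu(w_0)\geq1$ for some $w_0$. The component of $v$ orthogonal to $w_0$ is then $\xi_{w_0}$ times a constant vector, so all values of $v$ lie in a subspace $\Pi$ of dimension at most two. Every $w$ with $\nu(w)\geq1$ lies in $\Pi$, because $v$ is parallel to $w$ on $w^\perp$ and does not vanish identically there.

If the polynomials $w\cdot u$ with $w\in\Pi$ span a space of dimension one, these vectors contribute at most $r$. Otherwise let $F,G$ be a basis of that space. Some Wronskian $F\partial_iG-G\partial_iF$ is non-zero, and a change of basis only rescales it. It is therefore divisible by $\xi_w^{o(w)-1}$ for each of these $w$, and they contribute at most $2r$. The total is at most $r(n-1)+2r\leq3rn-r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:axes}]
By Lemmas \ref{lem:inZ} and \ref{lem:outZ} and inequality \eqref{eq:mu},
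$$1+\sum_w\mu(w)\leq1+2r+2(3rn-r)\leq6rd.\qedhere$$
\end{proof}

\subsection{The number of frames}

\begin{prop}\label{prop:frames}
A set of $N$ lines through the origin of $\RR^d$ contains at most $(e^{3/2}N/d)^{d/2}$ frames.
\end{prop}

We compare a random frame of a subspace with a determinantal random basis that has the same marginals. Entropy bounds of this kind for random bases appear in \cite{AOV}. We write $H$ for Shannon entropy, with natural logarithms.

\begin{proof}
Represent each line by a unit vector. For a subspace $V$, let $M(V)$ be the number of frames of $V$ made of the given lines, and assume $M(\RR^d)\geq1$. Let $(a_1,\dots,a_d)$ be a uniformly random ordered frame, and put
$$V_j=\operatorname{span}(a_1,\dots,a_j),\qquad\Phi_j=\EE\log M(V_j),\qquad\lambda_j=\Phi_j-\Phi_{j-1},$$
where $\Phi_0=\Phi_1=0$. We have to bound $\Phi_d$.

Let $1\leq j\leq n\leq d$. Given $V_n$, the tuple $(a_1,\dots,a_n)$ is uniform on the ordered frames of $V_n$. Given also $V_j$, it consists of independent uniform ordered frames of $V_j$ and $V_n\cap V_j^\perp$. The last space has the same law as $V_{n-j}$, so the chain rule gives
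\begin{equation}\label{eq:H}
H(V_j\mid V_n)=\Phi_n-\Phi_j-\Phi_{n-j}+\log\binom nj .
\end{equation}
In particular, $H(a_1\mid V_n)=\lambda_n+\log n$, and so $\lambda_d\leq\log(N/d)$.

Put $p_a=j\,\mathbb P(a_1=a\mid V_j)$. Then $\sum_ap_aaa^T$ is the identity on $V_j$. By Cauchy--Binet, the weights
$$\frac1{j!}\,p_{b_1}\cdots p_{b_j}\det(b_1,\dots,b_j)^2,$$
with determinants taken in $V_j$, form a probability distribution on ordered bases of $V_j$. Given the random frame, draw $b=(b_1,\dots,b_j)$ from this distribution. A vector $a$ occurs in $b$ with conditional probability $1-\det(\operatorname{Id}-p_aaa^T)=p_a$. Hence each pair $(b_i,V_n)$ has the law of $(a_1,V_n)$, and
$$H(b\mid V_n)\leq j(\lambda_n+\log n).$$
The squared determinants are at most one, so
$$H(b\mid V_j,V_n)\geq\log j!-j\,\EE\log p_{b_1}=\log j!+j\lambda_j .$$
Since $b$ determines $V_j$, we have $H(b\mid V_n)=H(V_j\mid V_n)+H(b\mid V_j,V_n)$. Together with \eqref{eq:H}, this gives
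\begin{equation}\label{eq:key}
\Phi_n-\Phi_{n-j}-\Phi_j-j(\lambda_n-\lambda_j)\leq\sum_{i=1}^{j-1}\log\frac n{n-i}\leq\frac{j(j-1)}n .
\end{equation}
For the last inequality, note that $\frac1i\log\frac n{n-i}$ increases with $i$. For $j\geq2$ the sum divided by $j(j-1)$ therefore increases with $j$, and at $j=n$ the sum is $\log(n^n/n!)\leq n-1$.

Fix $0\leq l<d$. For $1\leq j\leq d-l$ put $\delta_j=\lambda_{l+j}-\lambda_j$ and $\alpha_j=(\delta_1+\dots+\delta_j)/j$. With $n=l+j$, inequality \eqref{eq:key} reads
$$\alpha_j-\delta_j\leq\frac{j-1}{l+j}.$$
For $j\geq2$ the left side equals $(j-1)(\alpha_{j-1}-\alpha_j)$, so $\alpha_{j-1}-\alpha_j\leq1/(l+j)$. Since $\delta_1=\alpha_1=\lambda_{l+1}$, telescoping gives
$$\lambda_{l+1}+\lambda_{d-l}-\lambda_d=\delta_1-\delta_{d-l}\leq\sum_{n=l+2}^d\frac1n+\frac{d-l-1}d .$$
Summing over $l=0,\dots,d-1$, we obtain
$$2\Phi_d-d\lambda_d\leq\sum_{n=2}^d\frac{n-1}{n}+\frac{d-1}2\leq\frac{3d}2 .$$
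The result follows from $\lambda_d\leq\log(N/d)$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:count}]
By Lemma \ref{lem:sph}, $\RR^d=W_0\oplus\dots\oplus W_p$ is an orthogonal sum. Let $L$ be an axis in none of $W_1,\dots,W_p$. If $L$ were not orthogonal to some $W_i$ with $i\geq1$, then infinitely many axes in $W_i$ would not be orthogonal to $L$. Proposition \ref{prop:axes} excludes this, so $L\subseteq W_0$.

Every frame of axes is thus a union of frames of $W_0,\dots,W_p$. Applied to the coordinate frame, this shows that these spaces are coordinate subspaces. Each axis in $W_0$ fails to be orthogonal to some coordinate line in $W_0$, so Proposition \ref{prop:axes} completes (1).

The group $H_f=O(W_1)\times\dots\times O(W_p)$ fixes $W_0$ and is transitive on the choices of frames in $W_1,\dots,W_p$. Its orbits therefore correspond to the frames of axes in $W_0$. By Proposition \ref{prop:frames}, their number is at most $(6e^{3/2}rd)^{\dim W_0/2}\leq(27rd)^{d/2}$, which is (2).

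Finally, (1) shows that \eqref{eq:cond} is equivalent to $p=0$. If $p=0$, the number of frames is finite by (2). If $p\geq1$, rotating the coordinate frame inside $W_1$ gives infinitely many.
\end{proof}

\section{The Worst Case in Partitioned Independent Component Analysis}\label{sec:pica}

We now add the partition, and we compare the upper bound with the examples of Section~\ref{sec:cum}.

\subsection{Block diagonal tensors}
For $T\in\VI$, let $T_j$ be the subtensor indexed by $I_j$. We call $T_j$ \emph{indecomposable} if $T_j\neq0$ and there is no orthogonal splitting $\RR^{I_j}=V\oplus V'$ into non-zero subspaces such that $f_{T_j}(y+y')=f_{T_j}(y)+f_{T_j}(y')$ for all $y\in V$, $y'\in V'$.

The next lemma is a form of the classical uniqueness of direct sum decompositions; see \cite{harrison} for forms and \cite{GT} for random vectors. We include a proof, which uses the Hessian as in \cite{MZ,GS}.

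\begin{lem}\label{lem:blocks}
Let $\cV$ be $\Vmi$ or $\Vri$, and let $T\in\VI\cap\cV$ have indecomposable blocks. The solutions of $T$ for $\VI\cap\cV$ are exactly the unions of one solution of each $T_j$ for $\cV$. In particular, $N_T(\VI\cap\cV)\leq\prod_jN_{T_j}(\cV)$.
\end{lem}
\begin{proof}
Suppose $Q\bullet T\in\VI$, and let $P$ be the orthogonal projection onto the span of the rows of $Q$ indexed by one block. Then $P$ commutes with $\nabla^2f_T(x)$ for every $x$.

For $x\in\RR^{I_j}$, these Hessians are supported on $I_j\times I_j$. Their images span $\RR^{I_j}$, since a common null vector would be a direction on which $f_{T_j}$ does not depend. Hence $P$ preserves $\RR^{I_j}$, and $f_{T_j}$ splits along the image and kernel of $P$ there. By indecomposability, $P$ is zero or the identity on $\RR^{I_j}$.

So each of the $m$ groups of rows of $Q$ spans a sum of the spaces $\RR^{I_j}$. There are $m$ such spaces, so each group spans exactly one, and it must be a solution of that block. The converse follows by taking $Q$ block diagonal. The inequality holds because a spherical subspace of a block is also spherical for $f_T$.
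\end{proof}

\begin{thm}\label{thm:pica}
Let $\mathbf I$ be a partition of $[d]$ with block sizes $k_1,\dots,k_m$, and let $r\geq3$. Every $T\in\VI\cap\Vmi\subseteq S^r(\RR^d)$ has the following properties.
\begin{enumerate}
\item The set $\cG_T(\VI\cap\Vmi)$ is finite if and only if $f_T$ satisfies \eqref{eq:cond}.
\item $N_T(\VI\cap\Vmi)\leq(27rd)^{d/2}$.
\item If all $T_j$ are indecomposable, then $N_T(\VI\cap\Vmi)\leq\prod_j(27rk_j)^{k_j/2}$.
\end{enumerate}
Conversely, if $r$ is even, there is a tensor $T\in\VI\cap\Vri$ with indecomposable blocks that satisfies \eqref{eq:cond} and
\begin{equation}\label{eq:lower}
N_T(\VI\cap\Vmi)\geq N_T(\VI\cap\Vri)\geq\prod_{j=1}^m\max\big\{\tau(k_j),\,(r/2)^{\lfloor k_j/2\rfloor}\big\}.
\end{equation}
\end{thm}
\begin{proof}
The set $\cG_T(\VI\cap\Vmi)$ contains $H_{f_T}$ and lies in $\cG_T(\Vmi)$. So (1) and (2) follow from Theorem \ref{thm:count}. Lemma \ref{lem:blocks} then gives (3).

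For the converse, take in each block the better of Examples \ref{ex:B} and \ref{ex:I}, and add $C|x|^r$ in the variables of that block. This changes neither the axes nor the orthogonal symmetries of the block. For large $C$ its Hessian is positive definite away from the origin. The block is then indecomposable, because a splitting $V\oplus V'$ would make the Hessian at points of $V$ vanish on $V'$.

By Theorem \ref{thm:count} each block has finitely many solutions. By Lemma \ref{lem:blocks} so does $T$, and their number is the product of the numbers for the blocks. Thus \eqref{eq:cond} holds by (1), the group $H_{f_T}$ is trivial, and \eqref{eq:lower} follows.
\end{proof}

Small blocks do not help unless they are indecomposable.

\begin{exmp}
Let $r$ and all $k_j$ be even, for instance $k_j=2$, and let $f_T=x_1^r+\dots+x_d^r$. Take any frame of Example \ref{ex:B} and pair up its unmatched coordinates. Then $f_T$ splits along $d/2$ planes, each spanned by two lines of the frame, and these planes can be grouped into blocks of sizes $k_1,\dots,k_m$. Hence $N_T(\VI\cap\Vmi)\geq\tau(d)\geq(d/e)^{d/2}$. So the exponent of $d$ in Theorem \ref{thm:pica}(2) is optimal.
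\end{exmp}

\subsection{Reflectionally invariant tensors}
For the zero pattern of \cite[Corollary 4.2]{GS}, and for order four or large dimension, the worst case can be found exactly. It is Example \ref{ex:B}.

We use the classification of irreducible finite reflection groups \cite[Chapters 2 and 3]{humphreys}. Besides the types $A_l$, $B_l$ and $D_l$, there are the dihedral groups $I_2(q)$ with $q\geq5$ and six exceptional groups. A group of rank $l$ and Coxeter number $h$ has $lh/2$ reflections. For $I_2(q)$ we have $h=q$, and all invariants of degree less than $q$ are radial. For the exceptional groups we have $h\leq30$, and all invariants of degree at most four are radial.

\begin{thm}\label{thm:ri}
Let $r\geq4$ be even, and suppose that $r=4$ or $k\geq50r$. The maximum of $N_T(\Vri)$ over all $T\in\Vri\subseteq S^r(\RR^k)$ is $\tau(k)$.
\end{thm}
\begin{proof}
Example \ref{ex:B} gives the lower bound. For the upper bound, consider the lines in $W_0$ whose reflections fix $f_T$. By Theorem \ref{thm:count} they are finitely many, they span $W_0$, and $N_T(\Vri)$ is the number of frames of $W_0$ among them. The group generated by these reflections permutes the lines, so it is finite. The number of frames is the product of the corresponding numbers for its irreducible factors.

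A factor of type $A_l$ with $l\geq2$ cannot occur, because it has at most $(l+1)/2<l$ pairwise orthogonal roots. A factor of type $B_l$, including $B_1=A_1$, or of type $D_l$ has at most $\tau(l)$ frames, by Example \ref{ex:B}. Since $\tau(l)\tau(l')\leq\tau(l+l')$, these factors together contribute at most $\tau(n)$, where $n$ is their total rank.

Every other factor has a non-radial invariant of degree at most $r$. Otherwise, expanding $f_T$ in the remaining variables would show that the space of this factor is spherical, although it lies in $W_0$. For $r=4$ there are thus no other factors, and we are done.

In general, the other factors have $h\leq\max(30,r)\leq15r/2$. By Proposition \ref{prop:frames}, one of rank $l$ has at most $(17r)^{l/2}$ frames, and this is at most $(k/e)^{l/2}$ when $k\geq50r$. By \eqref{eq:tau}, the total is at most $\tau(n)(k/e)^{(k-n)/2}\leq\tau(k)$.
\end{proof}

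Combining this with Lemma \ref{lem:blocks} and \eqref{eq:lower}, we obtain the following.

\begin{cor}
Let $r\geq4$ be even, and suppose that $r=4$ or that all $k_j\geq50r$. The maximum of $N_T(\VI\cap\Vri)$ over all $T\in\VI\cap\Vri$ with indecomposable blocks is $\tau(k_1)\cdots\tau(k_m)$. For $r=4$ the same holds with $\Vmi$ in place of $\Vri$.
\end{cor}

\section{Identifiability from the Whole Distribution}\label{sec:dist}

In this section we suppose that the law of $\yy$ is known. For a PICA source $\sss$, let $\cG_\sss$ be the set of $Q\in O(d)$ for which $Q\sss$ is again a PICA source for $\mathbf I$. The matrices $AQ^T$ with $Q\in\cG_\sss$ cannot be distinguished by any amount of data. As before, the frames given by the rows of these $Q$ are called solutions. The criterion for finiteness carries over.

\begin{thm}\label{thm:dist}
Let $\sss$ be a PICA source whose moments are finite and determine its law. Then $\cG_\sss$ is finite if and only if there is no coordinate plane whose rotations all preserve the law of $\sss$.
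\end{thm}
\begin{proof}
Orthogonal symmetries of the law lie in $\cG_\sss$, which gives one direction. Suppose that there is no such plane. For each coordinate plane, some cumulant tensor of order at least three is then not invariant under its rotations. Hence $f=\sum_{l=3}^rf_{\kappa_l(\sss)}$ satisfies \eqref{eq:cond} for some $r$. The rows of each $Q\in\cG_\sss$ form a frame of axes of $f$, and Theorem \ref{thm:count} applies.
\end{proof}

One might hope that further cumulants always remove the extra solutions of Section \ref{sec:pica}. The following lemma will show that they do not.

\begin{lem}\label{lem:real}
Let $P$ be a form of degree $r\geq3$ on $\RR^k$. For all small $\varepsilon>0$ there is a random vector $X$, with mean zero, identity covariance and a ball as its support, such that:
\begin{enumerate}
\item $a\cdot X$ has conditional mean zero given the projection of $X$ to $a^\perp$ if and only if $\RR a$ is an axis of $P$;
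\item the law of $X$ has the same orthogonal symmetries as $P$;
\item $f_{\kappa_r(X)}-r!\,\varepsilon P$ is radial and does not depend on $\varepsilon$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $p_0$ be the uniform density on the centered ball of radius $\sqrt{k+2}$, and let $\psi$ be a smooth radial probability density supported in its interior. For small $\varepsilon$, the function $p_0+\varepsilon P(-\nabla)\psi$ is positive on the ball and zero outside. Integrating by parts, its moment generating function is
$$M(x)=M_0(x)+\varepsilon P(x)\Psi(x),$$
where $M_0$ and $\Psi$ are those of $p_0$ and $\psi$. Both are radial, positive and equal to one at the origin. Since $r\geq3$, we obtain a probability density with the mean and covariance of $p_0$.

Statements (2) and (3) follow from this formula. The condition in (1) means that $\partial_aM$ vanishes on $a^\perp$. On this hyperplane we have $\partial_aM=\varepsilon\Psi\,\partial_aP$, which proves (1).
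\end{proof}

\begin{thm}\label{thm:examples}
Fix a partition $\mathbf I$ with block sizes $k_1,\dots,k_m$.
\begin{enumerate}
\item For each even $r\geq4$ there is a bounded PICA source $\sss$ such that $f_{\kappa_r(\sss)}$ satisfies \eqref{eq:cond} and the number of solutions is at least the product in \eqref{eq:lower}.
\item For each finite set $\mathcal F\subseteq O(k_1)\times\dots\times O(k_m)$ there is a bounded PICA source $\sss$ such that $\cG_\sss$ is finite and contains $\mathcal F$.
\end{enumerate}
\end{thm}
\begin{proof}
In both parts we take independent blocks given by Lemma \ref{lem:real}.

For (1), use the better of Examples \ref{ex:B} and \ref{ex:I} in each block. Every union of frames of axes is a solution, and \eqref{eq:cond} holds within blocks. For $i,j$ in different blocks, it can fail only if $\partial_if_{\kappa_r(\sss)}=\partial_jf_{\kappa_r(\sss)}=0$. By Lemma \ref{lem:real}(3), we avoid this by excluding finitely many values of $\varepsilon$.

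For (2), we may assume that $\mathcal F$ contains the identity. In block $j$ take $P=\prod_a(a\cdot x)^4$, where $a$ runs over the rows of the $j$-th components of the matrices in $\mathcal F$. Each line $\RR a$ is an axis, so $\sss$ is a PICA source and $\mathcal F\subseteq\cG_\sss$.

A connected group of rotations that preserves $P$ fixes each of these vectors $a$, so it is trivial. A coordinate plane that meets two blocks is not a plane of rotational symmetry either, because the support of $\sss$ projects to a rectangle in it. By Theorem \ref{thm:dist}, $\cG_\sss$ is finite.
\end{proof}

These sources are bounded, so no non-zero linear combination of them is Gaussian. The matrices in $\mathcal F$ have only invertible and zero blocks. Thus \cite[Corollary 5.2]{GS}, which is stated without the genericity condition used in its proof, does need such a condition. Without one, any block diagonal orthogonal matrix can be a solution, even among sources with only finitely many solutions.

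We end with two examples, both with a single block, which show the limits of Theorem~\ref{thm:dist}.

\begin{exmp}[Finite moments are not enough]
Let $d\geq2$, and let $\varphi$ be a smooth, real and even function whose support is the union of two small cubes centered at $\pm(1,\dots,1)$. Its inverse Fourier transform $q$ is a real Schwartz function, all of whose moments vanish. The function $q^*(y)=\sup_{|y'|\geq|y|}|q(y')|$ is radial and decreases rapidly. Hence $q^*+q$ is a multiple of a probability density whose moments are those of a spherical law. A scalar rescaling, which does not affect what follows, makes the covariance the identity.

The characteristic function of this density is a radial function plus a multiple of $\varphi$. Its derivative along $a$ vanishes on $a^\perp$ whenever $a^\perp$ misses the two cubes. So $\cG_\sss$ contains a neighborhood of the identity in $O(d)$. However, no non-trivial connected group of rotations preserves the cubes, and so none preserves the law.
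\end{exmp}

\begin{exmp}[Pairwise mean independence is not enough]
Let $d\geq3$, let $q$ be a quadratic form with trace zero and distinct eigenvalues, and apply Lemma \ref{lem:real} to $P=q^2$. The law of $X$ has a finite symmetry group.

If $q(a)=0$, then $\nabla M$ is parallel to $a$ along $\RR a$, so $\EE(b\cdot X\mid a\cdot X)=0$ for all $b\perp a$. There are infinitely many such unit vectors $a$. Each extends to an orthonormal basis of zeros of $q$, because the restriction of $q$ to $a^\perp$ again has trace zero. Hence $QX$ is pairwise mean independent for infinitely many $Q\in O(d)$. The criterion of Theorem \ref{thm:dist} therefore does not extend to the model of \cite{RSZ2}, although that model is generically identifiable.
\end{exmp}

\end{document}
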